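\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Aavg}{A^{\text{avg}}}
\newcommand{\Amax}{A^{\text{max}}}

\begin{document}

\title{How Much Can Extra Channels Help Against\\ Reactive Jamming of Status Updates?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far extra channels can reduce the age of information in the dynamic jamming game of Xiao and Sun. A system sends instantaneous updates over $K$ channels. After each update, an attacker jams the channel just used for an i.i.d.\ time, with mean at most $\Aavg$ and maximum at most $\Amax$. When the system can read the length of each jam, we prove that the value of the game lies between $G_K-\Aavg$ and $G_K$, where $G_K=\Aavg(\Amax/\Aavg)^{2^{-K}}$. When it can only sense busy or idle, a policy with one water level per channel guarantees $2G_K$. This guarantee extends to adaptive attackers whose conditional mean jamming time is at most $\Aavg$, and against them no constant below $2$ works for all $K$. In each of these settings we determine the value up to universal constant factors, for all parameters. Finally, the jamming distribution of maximum variance, which is optimal for one channel, is not optimal under busy/idle sensing when $K\ge6$ and $\Aavg/\Amax$ is small enough.
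\end{abstract}

\section{Introduction}

A monitor or controller can act well only if its information is recent. This requirement is commonly quantified by the \emph{age of information}, the time since the newest delivered sample was taken \cite{Kaul}. On a wireless link, an attacker can raise the age by occupying the channel whenever it hears an update, so that the next update has to wait.

Xiao and Sun \cite{XiaoSun} formulated this interaction as a game on one channel. The jamming times are i.i.d., with mean at most $\Aavg$ and maximum at most $\Amax$. At their equilibrium the attacker jams for either $0$ or $\Amax$, and the system waits until the age reaches a fixed water level. The average age equals that level,
\begin{equation}\label{eq:XS}
\beta^*=\frac{\Amax\sqrt{\Aavg}}{\sqrt{\Amax}+\sqrt{\Aavg}}.
\end{equation}
When $\Aavg\ll\Amax$, this exceeds $\Aavg$ by a factor of about $\sqrt{\Amax/\Aavg}$. Rare long jams therefore do far more harm than their mean suggests, and no sampling policy can prevent it.

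The standard remedy for jamming is to move to another channel \cite{Xu}. Against a reactive attacker, however, every use of a spare channel puts that channel at risk. The system must decide how quickly to spend its remaining channels while it waits for the others to clear. We determine how much it can gain, assuming that each update triggers a jam only on the channel that carried it. Our contributions are the following.
\begin{itemize}
\item For i.i.d.\ jamming times that the system can read, we determine the value with $K$ channels up to an additive $\Aavg$. It is
\begin{equation}\label{eq:G}
G_K=\Aavg\left(\Amax/\Aavg\right)^{2^{-K}}.
\end{equation}
Each added channel takes a square root of the factor multiplying $\Aavg$.
\item For busy/idle sensing, we give an explicit policy with age at most $2G_K$. It does not need the jamming distribution, and it withstands adaptive attackers under a conditional mean constraint. Against these attackers, $2$ is the best constant valid for all $K$.
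\item We find the order of the value uniformly in all parameters. About $\log_2\log_2(\Amax/\Aavg)$ channels are necessary and sufficient to bring the age down to order $\Aavg$. After that, the age is inversely proportional to the number of further channels.
\item We show that both equilibrium strategies of \cite{XiaoSun} lose their optimality when $\Aavg/\Amax$ is small. A single water level gives the wrong exponent for every $K\ge2$. Under busy/idle sensing, jamming with maximum variance is suboptimal for every $K\ge6$.
\end{itemize}

\section{Related Works}\label{sec:related}

The closest work is \cite{XiaoSun}, whose game is our case $K=1$. Its analysis uses the optimal waiting policies of \cite{Yates,Sun}, for which each update starts the problem afresh. With several channels the jams overlap, and this structure is lost. We are not aware of earlier results on this game for $K\ge2$.

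Other adversarial models of the age are surveyed in \cite{Kaswan}. The games in \cite{Nguyen,Garnaev} concern transmission and interference powers. Banerjee and Ulukus \cite{Banerjee} allow several sub-carriers, but their attacker blocks one sub-carrier in each of a fixed fraction of the slots. In our model the system's own transmissions trigger the outages, and all channels can be blocked at once.

Water levels that depend on a remaining resource are known from energy harvesting, where the resource is the battery charge \cite{Arafa,Bacinoglu}. Our busy/idle policy has the same form, with idle channels as the resource. A squaring recursion that produces a $\log\log$ threshold is familiar from balanced allocations \cite{Azar}. Our proofs use standard drift and martingale arguments. The main new ingredients are a potential for overlapping jams and the attacks used in the lower bounds.

\section{System Model and Problem Formulation}\label{sec:model}

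\subsection{System Model}
We choose the unit of time so that $\Amax=1$, and we write $p=\Aavg/\Amax\in(0,1]$. All ages below should be multiplied by $\Amax$ to restore the units. In particular, $G_K=p^{1-2^{-K}}$.

There are $K\ge1$ channels. At time $S_0=0$ they are all idle and the age is zero. The system takes its $n$-th sample at time $S_n\ge S_{n-1}$ and sends it on an idle channel $C_n$. As in \cite{XiaoSun}, delivery is instantaneous. The age is $\Delta(t)=t-S_n$ for $t\in[S_n,S_{n+1})$. We write $X_n=S_n-S_{n-1}$.

\begin{assumption}[Reactive Jamming]
In response to sample $n$, the attacker keeps channel $C_n$ busy during $[S_n,S_n+A_n)$, where $A_n\in[0,1]$. Jams on different channels may overlap. Channels are idle at all other times.
\end{assumption}

We consider two kinds of sensing. With \emph{physical sensing}, the system sees which channels are busy at each moment. With \emph{virtual sensing}, it also learns $A_n$ just after sending sample $n$. The latter describes an attacker that reserves the channel through the duration field of a forged frame \cite{Bellardo}. For $K=1$ the two are equivalent, because nothing can be sent until the jam ends.

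\subsection{Game Formulation}
A policy $\pi$ chooses the times $S_n$ and the channels $C_n$ causally, possibly at random, with $S_n\to\infty$ almost surely. The payoff is
\begin{equation}
\overline\Delta=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\Delta(t)\dd t.
\end{equation}
Following \cite{XiaoSun}, the attacker announces its strategy and the system responds.

\begin{definition}[Attackers]
An \emph{i.i.d.\ attacker} draws the $A_n$ independently from one distribution on $[0,1]$ with mean at most $p$. An \emph{adaptive attacker} chooses $A_n\in[0,1]$ from the past, the pair $(S_n,C_n)$ and private randomness. Under every physical sensing policy it must satisfy
\begin{equation}\label{eq:cond}
\E[A_n\mid\mathcal O_n]\le p,
\end{equation}
where $\mathcal O_n$ is what the system knows when it sends sample $n$.
\end{definition}

Constraint \eqref{eq:cond} allows coordination across channels. It does not allow energy to be saved from one sample to another.

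\begin{definition}[Values]
The value $\sup_{\text{attacker}}\inf_\pi\overline\Delta$ is denoted by
\begin{itemize}
\item $V_K$ for i.i.d.\ attackers and virtual sensing,
\item $W_K$ for i.i.d.\ attackers and physical sensing,
\item $U_K$ for adaptive attackers and physical sensing.
\end{itemize}
\end{definition}

Clearly $V_K\le W_K\le U_K$. By \cite{XiaoSun}, $V_1=W_1=\beta^*$. This value is attained by the \emph{two-point distribution}, which puts mass $p$ at $1$ and mass $1-p$ at $0$.

\section{Main Results}\label{sec:result}

\subsection{The Value Under Virtual Sensing}
Let $\beta_0=1$. For $k\ge1$, let $\beta_k$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:beta}
\beta_k+\frac{\beta_k^2}{p(1-\beta_k)}=\beta_{k-1}.
\end{equation}
The sequence decreases, and $\beta_1=\sqrt p/(1+\sqrt p)$ is the value in \eqref{eq:XS}. We also put $c_k=(1+\sqrt p)\beta_k$.

\begin{theorem}\label{thm:virtual}
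For all $K\ge1$ and $p\in(0,1]$,
\begin{equation}\label{eq:main}
\sqrt{p^2+p\beta_{K-1}}-p\;\le\;V_K\;\le\;c_K.
\end{equation}
The two-point distribution forces the lower bound. Consequently,
\begin{equation}\label{eq:main2}
G_K-p\le V_K\le G_K,\qquad \tfrac12\beta_K\le V_K\le2\beta_K.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

For fixed $K$ and $p\to0$ we have $p=o(G_K)$. Hence $V_K/G_K\to1$, and the two-point distribution is asymptotically optimal under virtual sensing.

\subsection{A Defense Under Physical Sensing}

\begin{definition}[Multi-Level Water-Filling]
Give channel $k\in\{1,\dots,K\}$ the water level $x_k=2c_k$. Send a sample as soon as some idle channel has a level no larger than the current age, and send it on such a channel.
\end{definition}

\begin{theorem}\label{thm:physical}
Multi-level water-filling has $\overline\Delta\le2c_K$ against every adaptive attacker. Hence $U_K\le\min\{2G_K,4\beta_K\}$.
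\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

For small $p$ the levels are about $2p^{1/2},2p^{3/4},2p^{7/8},\dots$. Channel $K$ is used at a high rate and is jammed most often. Each fallback channel is used more cautiously than the one before it, so that channel $1$ is almost always available.

The two theorems give the order of all three values. Let $L$ be the least integer $k\ge0$ with $G_k\le2p$. For $p\le1/2$, this is $L=\lceil\log_2\log_2(1/p)\rceil$.

\begin{corollary}\label{cor:order}
If $1\le K<L$, then $\frac12G_K\le V_K\le U_K\le2G_K$. If $K\ge\max\{L,1\}$, then
\[
\frac{p}{2(K-L+2)}\le V_K\le U_K\le\frac{12p}{K-L+1}.
\]
\end{corollary}

Thus about $L$ channels serve as a reserve against long jams. Only the channels beyond this reserve divide the age.

\subsection{Limits of the Single-Channel Strategies}
The direct extension of the policy in \cite{XiaoSun} gives every channel the same level $x>0$. We call it a \emph{single-level policy}.

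\begin{proposition}\label{prop:single}
If $p\le(8K)^{-K-1}$, every single-level policy has $\overline\Delta\ge p^{K/(K+1)}/(16K)$ against the two-point distribution.
\end{proposition}
\begin{IEEEproof}
See Subsection E of the Appendix.
\end{IEEEproof}

For $K\ge2$ we have $K/(K+1)<1-2^{-K}$. A single level therefore loses an unbounded factor as $p\to0$.

We next turn to the attacker. Let $\gamma=\prod_{j\ge1}j^{2^{-j}}=1.6616\ldots$ be Somos' constant.

\begin{theorem}\label{thm:attack}
Under physical sensing, the following hold.
\begin{enumerate}
\item Against the two-point distribution the system can achieve $\overline\Delta\le G_K$, but for every $K\ge6$,
\[
\liminf_{p\to0}W_K/G_K\ge1.06.
\]
Hence, for each $K\ge6$, the two-point distribution is not an optimal i.i.d.\ attack when $p$ is small enough.
\item $\displaystyle\liminf_{K\to\infty}\,\liminf_{p\to0}W_K/G_K\ge2/\gamma>1.2$.
\item $\displaystyle\lim_{K\to\infty}\,\liminf_{p\to0}U_K/G_K=2$.
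\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

The weakness of the two-point distribution is that it reveals when each jam will end. This knowledge is useless with one channel. With several, it tells the system how long its remaining channels must last. Our better attack hides it by using truncated exponential jamming times. Part 3 shows that multi-level water-filling is asymptotically optimal against adaptive attackers, as $p\to0$ and then $K\to\infty$.

\section{Proof of Main Results}\label{sec:proof}

We first analyze the two sampling policies and then the attacks. Both parts use the following facts about \eqref{eq:beta}.

\begin{lemma}\label{lem:seq}
The sequences $\beta_k$ and $c_k$ satisfy:
\begin{enumerate}
\item[(a)] $p(c_{k-1}-c_k)\le c_k^2$ and $c_k\le G_k$ for $k\ge1$;
\item[(b)] $\beta_k+p\ge G_k$ for $k\ge0$;
\item[(c)] $p/(k-L+2)\le\beta_k\le3p/(k-L+1)$ for $k\ge L$.
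\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Subsection A of the Appendix.
\end{IEEEproof}

\subsection{Sampling Policy for Virtual Sensing}\label{sec:virtual}
Fix a distribution of the jamming time $A$ with mean $\mu\le p$. If $\mu=0$, the age can be made arbitrarily small, so assume $\mu>0$. Put
\[
w(u)=\frac1\mu\int_0^u\Pr(A>t)\dd t.
\]
This is a distribution function on $[0,1]$ with a nonincreasing density $w'$.

Consider time $S_n$, once $A_n$ is known. Let $I(u)$ be the number of channels that will be idle at time $S_n+u$ if nothing more is sent. Let $r=\min\{u\ge0:I(u)\ge1\}$ and $h(u)=c_{I(u)}$. Then $r\le1$, and $h$ is nonincreasing and equals $c_K$ for $u\ge1$. Define
\begin{align}
\Phi_n&=\int_0^\infty\big(h(u)-c_K\big)w(u)\dd u,\\
g(s)&=\int_0^1h(s+u)w'(u)\dd u.
\end{align}
The function $g$ is continuous and nonincreasing, with $g\ge c_K$ and $g(1)=c_K\le1$. The policy waits for
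\begin{equation}\label{eq:policy}
X_{n+1}=\min\{s\ge r:s\ge g(s)\}\in[c_K,1]
\end{equation}
and then sends on any idle channel.

\begin{lemma}\label{lem:drift}
Under \eqref{eq:policy},
\[
\tfrac12X_{n+1}^2-c_KX_{n+1}\le\Phi_n-\E[\Phi_{n+1}\mid A_1,\dots,A_n].
\]
\end{lemma}
\begin{IEEEproof}
See Subsection B of the Appendix.
\end{IEEEproof}

Let $N=\min\{n:S_n\ge T\}$, which is a bounded stopping time. We sum Lemma~\ref{lem:drift} over $n<N$ and use $\Phi_0=0\le\Phi_N$. This gives
\[
\E\int_0^T\Delta(t)\dd t\le\E\sum_{n\le N}\tfrac12X_n^2\le c_K\E S_N\le c_K(T+1),
\]
which proves the upper bound in \eqref{eq:main}.

\subsection{Sampling Policy for Physical Sensing}
We prove Theorem~\ref{thm:physical}. Put $x_0=2c_0$ and $\lambda_k=x_{k-1}-x_k>0$. Lemma~\ref{lem:seq}(a) gives $p\lambda_k\le x_k^2/2$. Under multi-level water-filling,
\[
x_K\le x_{C_n}\le X_n\le\max\{1,x_K\}\le x_0.
\]
Rounding $X_n$ up to the nearest of $x_K,\dots,x_0$, we get
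\begin{equation}\label{eq:round}
X_n\le x_K+\sum_{k=1}^K\lambda_k\mathbf 1\{X_n>x_k\}.
\end{equation}

If $X_n>x_k$, then channel $k$ is busy throughout $[S_{n-1},S_n)$. Indeed, if it were idle at some time $t$ in this interval, it would stay idle until the next sample. That sample would then be sent by time $\max\{t,S_{n-1}+x_k\}<S_n$. With $N=\min\{n:S_n\ge T\}$, which is again bounded, it follows that
\[
\sum_{n\le N}X_n\mathbf 1\{X_n>x_k\}\le\sum_{n\le N}A_n\mathbf 1\{C_n=k\}.
\]
Multiplying \eqref{eq:round} by $X_n$ and summing yields
\[
\sum_{n\le N}X_n^2\le x_KS_N+\sum_{n\le N}\lambda_{C_n}A_n.
\]
Both $C_n$ and the event $\{n\le N\}$ are determined by $\mathcal O_n$. By \eqref{eq:cond},
\[
\E\sum_{n\le N}\lambda_{C_n}A_n\le\E\sum_{n\le N}\tfrac12x_{C_n}^2\le\E\sum_{n\le N}\tfrac12X_n^2.
\]
Therefore $\E\sum_{n\le N}\frac12X_n^2\le x_K(T+x_0)$, and $\overline\Delta\le x_K=2c_K$. Since $c_K\le\min\{G_K,2\beta_K\}$, Theorem~\ref{thm:physical} follows.

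\subsection{Jamming Strategies}
We use three attacks. In each of them, an independent coin selects each sample with probability $q$, and $A_n=0$ for samples that are not selected. Fix $\ell\ge p$, and let the $\xi_n$ be independent exponential variables with mean $\ell$. A selected sample triggers a jam as follows.
\begin{enumerate}
\item[(A)] Here $q=p$, and the jam lasts $1$.
\item[(B)] Here $q=p/\ell$, and the jam lasts $\min\{\xi_n,1\}$.
\item[(C)] Here $q=p/\ell$. If no channel is busy, the jam lasts $\min\{\xi_n,1\}$. Otherwise it ends together with the jams in progress.
\end{enumerate}
Attack (A) is the two-point distribution, and (B) is i.i.d.\ with mean at most $p$. Under (C), the system knows about the current exponential variable only that it has not expired. By memorylessness, the jams in progress have conditional mean residual time at most $\ell$. Thus (C) satisfies \eqref{eq:cond}.

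When $j$ jams are in progress, the first of them ends, prior to truncation, at rate
\[
\nu_j=0\ \text{in (A)},\quad \nu_j=j/\ell\ \text{in (B)},\quad \nu_j=1/\ell\ \text{in (C)}.
\]

\begin{lemma}\label{lem:lower}
Fix one of the three attacks. Let $a_1,\dots,a_K\ge0$. Put $\hat a_j=(1-q)a_j+qa_{j+1}$ for $j<K$, and $\hat a_K=0$. Suppose that for every $r\in(0,1]$,
\begin{equation}\label{eq:sub}
2\int_0^xse^{-\nu_js}\dd s+\hat a_je^{-\nu_jx}(r-x)^2\ge a_jr^2
\end{equation}
holds for all $j<K$ and $x\in[0,r]$, and also for $j=K$ and $x=r$. Then every physical sensing policy has
\[
\overline\Delta\ge\sqrt{q^2+qa_1}-q.
\]
\end{lemma}
\begin{IEEEproof}
See Subsection C of the Appendix.
\end{IEEEproof}

\begin{lemma}\label{lem:exp}
Fix $K$ and $\ell>0$. Let $m_j=j$ for attack (B) and $m_j=1$ for attack (C). Under physical sensing, each of these attacks gives $\liminf_{p\to0}\inf_\pi\overline\Delta/G_K\ge\rho_K(\ell)$, where
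\begin{equation}\label{eq:rho}
\rho_K(\ell)=\Big(\frac{\ell}{2m_K+4\ell}\Big)^{2^{-K}}\prod_{j=1}^K\Big(\frac{2}{m_j+2\ell}\Big)^{2^{-j}}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Subsection D of the Appendix.
\end{IEEEproof}

\subsection{Bounds on the Values}
\emph{Theorem~\ref{thm:virtual}.} Under attack (A), physical sensing reveals $A_n$ immediately, so the two kinds of sensing coincide. Take $a_j=\beta_{K-j}$. For $j<K$, \eqref{eq:beta} gives $\hat a_j=a_j/(1-a_j)$, and so
\[
x^2+\hat a_j(r-x)^2\ge\frac{\hat a_j}{1+\hat a_j}r^2=a_jr^2.
\]
For $j=K$ and $x=r$, \eqref{eq:sub} holds with equality. Lemma~\ref{lem:lower} now gives the lower bound in \eqref{eq:main}.

By Lemma~\ref{lem:seq}(b), $p^2+p\beta_{K-1}\ge pG_{K-1}=G_K^2$. By \eqref{eq:beta}, also
\[
p^2+p\beta_{K-1}\ge p^2+p\beta_K+\beta_K^2\ge(p+\beta_K/2)^2.
\]
Together with $c_K\le\min\{G_K,2\beta_K\}$, these prove \eqref{eq:main2}.

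\emph{Corollary~\ref{cor:order}.} If $K<L$, then $G_K-p\ge G_K/2$. If $K\ge L$, apply Lemma~\ref{lem:seq}(c) to $\beta_K/2\le V_K\le U_K\le4\beta_K$.

\emph{Theorem~\ref{thm:attack}.} Against attack (A), policy \eqref{eq:policy} needs only physical sensing, and it achieves $\overline\Delta\le c_K\le G_K$.

For attack (B), we use $\ln(j+2\ell)\le\ln j+2\ell/j$ and $\sum_{j\ge1}2^{-j}/j=\ln2$. Since $\ln(2/j)\le0$ for $j\ge2$, \eqref{eq:rho} gives
\[
\ln\rho_K(\ell)\ge\ln\frac2\gamma-2\ell\ln2-2^{-K}\ln\Big(\frac{2K}{\ell}+4\Big).
\]
For $\ell=0.01$ the right side increases with $K$. At $K=6$ it exceeds $0.185-0.014-0.111=0.06$, which proves part 1. Taking $\ell=2^{-K}$ proves part 2.

For attack (C), \eqref{eq:rho} gives $\rho_K(2^{-K})\to2$. Since $U_K\le2G_K$, part 3 follows.

\section{Numerical Results}

Table~\ref{tab:bounds} evaluates \eqref{eq:main} at $p=10^{-4}$, for which $L=4$. The second channel reduces the value by a factor of more than $10$, and the third by a further factor of about $4$. Later channels give much smaller gains, as Corollary~\ref{cor:order} predicts.

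\begin{table}[h]
\centering
\caption{Bounds on $V_K/p$ at $p=10^{-4}$, rounded outward}\label{tab:bounds}
\begin{tabular}{c|cccccc}
$K$&1&2&3&4&5&6\\\hline
lower&99.0&9.00&2.23&0.90&0.48&0.30\\
upper&100&9.56&2.65&1.21&0.71&0.49
\end{tabular}
\end{table}

\section{Conclusion}

We bounded the gain from extra channels against an attacker that jams the channel just used. For i.i.d.\ jams of readable length, the value is within $\Aavg$ of \eqref{eq:G}. With busy/idle sensing, multi-level water-filling is optimal up to a universal constant, also against adaptive attackers that satisfy \eqref{eq:cond}. We have not found the exact values for $K\ge2$. We also leave open the best i.i.d.\ attack under busy/idle sensing, and the least $K$ at which the two-point distribution stops being optimal.

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:seq}}
(a) For $k\ge1$ we have $1/(1-\beta_k)\le1/(1-\beta_1)=1+\sqrt p$. So \eqref{eq:beta} gives $p(\beta_{k-1}-\beta_k)\le(1+\sqrt p)\beta_k^2$, which is the first claim.

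The ratio $\beta_{k-1}/\beta_k=1+\beta_k/(p(1-\beta_k))$ decreases in $k$, so $\beta_k\ge\beta_1\beta_{k-1}$. Hence
\[
\beta_k^2\le p(\beta_{k-1}-\beta_k)\le\frac{p\beta_{k-1}}{1+\sqrt p},
\]
that is, $c_k^2\le pc_{k-1}$. As $c_1=G_1$ and $G_k^2=pG_{k-1}$, induction gives $c_k\le G_k$.

(b) Multiplying \eqref{eq:beta} by $p(1-\beta_k)$ gives
\[
p(\beta_{k-1}-\beta_k)=\beta_k^2+p\beta_k(\beta_{k-1}-\beta_k)\le\beta_k^2+p\beta_k.
\]
Thus $(\beta_k+p)^2\ge p(\beta_{k-1}+p)$. The claim follows by induction from $\beta_0=G_0=1$.

(c) Equation \eqref{eq:beta} can be written as
\[
\frac1{\beta_k}-\frac1{\beta_{k-1}}=\frac1{p+(1-p)\beta_k}.
\]
These increments are at most $1/p$. If $L\ge1$, then $\beta_{L-1}>p$ by (b). If $L=0$, we use $\beta_0\ge p$. In both cases $1/\beta_k\le(k-L+2)/p$.

For $k\ge L$ we have $\beta_k\le G_L\le2p$, so the increments are at least $1/(3p)$. Hence $1/\beta_k\ge(k-L+1)/(3p)$.

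\subsection{Proof of Lemma~\ref{lem:drift}}
Write $x=X_{n+1}$. Waiting replaces $h(u)$ by $h(x+u)$. By Fubini's theorem, this lowers the potential by
\begin{multline}\label{eq:wait}
\int_0^\infty\big(h(t)-c_K\big)\big[w(t)-w((t-x)^+)\big]\dd t\\
=\int_0^xg(s)\dd s-c_Kx.
\end{multline}

The new jam lowers $I(x+u)\ge1$ by one for $u<A_{n+1}$. For each $u$ this has probability $\mu w'(u)\le pw'(u)$. By Lemma~\ref{lem:seq}(a), the expected increase of the potential is at most
\begin{equation}\label{eq:jump}
\int_0^1h(x+u)^2w(u)w'(u)\dd u\le\tfrac12g(x)^2.
\end{equation}
The last step is a classical inequality for monotone functions. To check it, let $H(u)=\int_0^uh(x+t)w'(t)\dd t$. Then $h(x+u)w(u)\le H(u)$, so the integral is at most $\int_0^1HH'=H(1)^2/2$.

By \eqref{eq:wait} and \eqref{eq:jump}, it remains to show that
\begin{equation}\label{eq:need}
\int_0^xg(s)\dd s\ge\tfrac12x^2+\tfrac12g(x)^2.
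\end{equation}
If $x=g(x)$, this holds because $g$ is nonincreasing.

Otherwise $x=r>g(r)$, and $h=c_0$ on $[0,r)$. The function $d(u)=c_0-h(r+u)$ is nonnegative and nondecreasing. For $0\le t\le r$, the substitution $u=t+(1-t)z$ gives
\begin{align*}
c_0-g(r-t)&=\int_t^1d(u-t)w'(u)\dd u\\
&\le(1-t)\int_0^1d(z)w'(z)\dd z\\
&=(1-t)\big(c_0-g(r)\big).
\end{align*}
Here we used $u-t\le z\le u$ and the monotonicity of $d$ and $w'$. Since $c_0\ge1$, we get $g(r-t)\ge t+(1-t)g(r)$. Integrating over $t$,
\[
\int_0^rg(s)\dd s\ge\tfrac12r^2+\big(r-\tfrac12r^2\big)g(r).
\]
Finally $r-r^2/2\ge r/2\ge g(r)/2$, which proves \eqref{eq:need}.

\subsection{Proof of Lemma~\ref{lem:lower}}
If the system stops sampling with positive probability, then $\overline\Delta=\infty$. We assume that it does not.

\emph{Frames.} Put $\tau_0=0$. Frame $i$ starts at $\tau_{i-1}$. Let $\sigma_i$ be the time of its first selected sample. The frame ends at the first time $\tau_i$ at which a jam started in this frame ends. Samples sent at $\tau_i$ belong to the next frame. We call $[\sigma_i,\tau_i)$ the \emph{episode} of the frame. Its length is at most $1$, so
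\[
Q_i=\int_{\sigma_i}^{\tau_i}\Delta(t)\dd t\le\tfrac12.
\]
Let $\mathcal G_{i-1}$ be generated by the system's private randomness, the play in the first $i-1$ frames, and the full lengths of all jams started in those frames. The coins and exponential variables used afterwards are independent of $\mathcal G_{i-1}$.

\emph{Cost of an episode.} Condition on $\mathcal G_{i-1}$, and consider the moment just after a sample in the episode, beginning with the first selected one. Let $j$ be the number of jams started in this frame, and let $r$ be the time left until $\sigma_i+1$. These $j$ jams are all in progress, on distinct channels. Given the observations so far, they all last beyond a further time $s<r$ with probability $e^{-\nu_js}$.

Until one of them ends or another sample is sent, the system learns nothing new. So it has a planned waiting time $x\in[0,r]$, where $x=r$ means no further sample in the episode. If $j=K$, then $x=r$ is forced.

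The expected area under $\Delta$, up to the next sample or the end of the episode, is $\int_0^xse^{-\nu_js}\dd s$. If $x<r$, the sample is sent within the episode with probability $e^{-\nu_jx}$, and it then raises $j$ by one with probability $q$. Consider the quantity
\[
\text{(area so far in the episode)}+\tfrac12a_jr^2,
\]
evaluated after each sample and set equal to $Q_i$ once the episode ends. By \eqref{eq:sub}, it is a bounded submartingale. The episode contains at most $K$ selected samples, and hence finitely many samples almost surely. It starts with $j=r=1$. Therefore
\begin{equation}\label{eq:episode}
\E[Q_i\mid\mathcal G_{i-1}]\ge a_1/2.
\end{equation}

\emph{Cost of a frame.} Let $v=\sqrt{q^2+qa_1}-q$, so that $a_1/2=v+v^2/(2q)$. Let $M_i$ count the samples of frame $i$ up to and including the first selected one. Given $\mathcal G_{i-1}$, it is geometric with mean $1/q$. These samples cut $[\tau_{i-1},\sigma_i]$ into $M_i$ intervals. On an initial part of length $y$ of any of them, the integral of $\Delta-v$ is at least $y^2/2-vy\ge-v^2/2$. Thus
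\[
\int_{\tau_{i-1}}^{\tau_i}(\Delta(t)-v)\dd t\ge Z_i\triangleq Q_i-v-\tfrac12M_iv^2.
\]
By \eqref{eq:episode}, $\E[Z_i\mid\mathcal G_{i-1}]\ge0$. Moreover, $\E[|Z_i|\mid\mathcal G_{i-1}]$ is uniformly bounded.

\emph{Summation.} Let $J=\min\{i:\tau_i\ge T\}$. Given $\mathcal G_{i-1}$, the episode has length $1$ with probability one under (A), and with probability at least $e^{-K/\ell}$ under (B) and (C). Hence $\E J<\infty$, and optional stopping gives $\E\sum_{i\le J}Z_i\ge0$. The part of frame $J$ before time $T$ contributes at least $Z_J-Q_J\ge Z_J-\frac12$. So $\E\int_0^T(\Delta(t)-v)\dd t\ge-\frac12$, and $\overline\Delta\ge v$.

\subsection{Proof of Lemma~\ref{lem:exp}}
Put $\kappa_j=\nu_j+2=(m_j+2\ell)/\ell$. Given $j$, $r$ and $x$, let
\[
y=\int_0^xe^{-\nu_js}\dd s,\qquad z=1-e^{-\nu_jx}(1-x/r)^2.
\]
Comparing derivatives in $x$, and using $y\le x$ and $r\le1$, we find
\[
2\int_0^xse^{-\nu_js}\dd s\ge y^2,\qquad z\le\Big(\nu_j+\frac2r\Big)y\le\frac{\kappa_jy}{r}.
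\]
The left side of \eqref{eq:sub} is therefore at least
\[
r^2\big[z^2/\kappa_j^2+\hat a_j(1-z)\big].
\]
The bracket equals $\kappa_j^{-2}$ when $x=r$, and it is always at least $\hat a_j-\kappa_j^2\hat a_j^2/4$. So Lemma~\ref{lem:lower} applies if $a_K=\kappa_K^{-2}$ and
\begin{equation}\label{eq:suff}
\kappa_j^2\hat a_j^2/4\le q(a_{j+1}-a_j)\quad\text{for all }j<K.
\end{equation}

Fix $\eta\in(0,1)$, and set $a_j=2\eta\sqrt{qa_{j+1}}/\kappa_j$ for $j<K$. Then $a_j$ is a positive constant times $p^{1-2^{-(K-j)}}$. As $p\to0$, we have $a_j=o(a_{j+1})$ and $\hat a_j/a_j\to1$ for $j<K$. The ratio of the left side of \eqref{eq:suff} to the right side tends to $\eta^2<1$, so \eqref{eq:suff} holds for small $p$. Since $q=o(a_1)$, Lemma~\ref{lem:lower} gives
\[
\inf_\pi\overline\Delta\ge(1-o(1))\sqrt{qa_1}.
\]

The ratio $\sqrt{qa_1}/G_K$ does not depend on $p$ and is continuous in $\eta$, so it remains to evaluate it at $\eta=1$. Put $b_0=\sqrt{qa_1}$ and $b_j=\kappa_ja_j/2$ for $j\ge1$. Then
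\[
b_K=\frac{\ell}{2m_K+4\ell},\qquad b_{j-1}=\sqrt{qa_j}=\Big(\frac{2p\,b_j}{m_j+2\ell}\Big)^{1/2}.
\]
Iterating gives $b_0=\rho_K(\ell)G_K$.

\subsection{Proof of Proposition~\ref{prop:single}}
Every $X_n$ is at least $x$, so $\overline\Delta\ge x/2$. We may therefore assume $x<p^{K/(K+1)}/(8K)$. Put $\theta=\min\{1,p/x\}$. The assumptions on $x$ and $p$ give $\theta/(8K)\ge p^{1/(K+1)}$.

We use the frames of Subsection C for attack (A). Let $b=\lfloor1/(2Kx)\rfloor\ge1/(4Kx)$. Split the coins that follow the first selected sample of a frame into blocks of $b$. With probability at least
\[
(1-e^{-pb})^{K-1}\ge\big(\theta/(8K)\big)^{K-1},
\]
each of the first $K-1$ blocks contains a selection. In that case the episode, which has length $1$, contains at most $(K-1)b$ further samples.

These samples cut the episode into intervals. Those of length $x$ that end with a sample cover at most half of it. Every other interval ends when a jam from an earlier frame ends, or when the episode ends. There are at most $K$ such intervals, so $Q_i\ge1/(8K)$ by the Cauchy--Schwarz inequality. Hence
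\[
\E[Q_i\mid\mathcal G_{i-1}]\ge\theta^{K-1}/(8K)^K.
\]

Some channel is idle throughout $[\tau_{i-1},\sigma_i)$. The conditional mean length of a frame is thus at most $x/p+1\le2/\theta$, which gives $\E J\ge\theta T/2$. Since $\int_0^T\Delta(t)\dd t\ge\sum_{i\le J}Q_i-\frac12$, we conclude that
\[
\overline\Delta\ge\tfrac12\big(\theta/(8K)\big)^K\ge\tfrac12p^{K/(K+1)}.
\]

\begin{thebibliography}{99}

\bibitem{Kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{XiaoSun} Y.~Xiao and Y.~Sun, ``A dynamic jamming game for real-time status updates,'' in \emph{Proc. IEEE INFOCOM Workshops}, 2018, arXiv:1803.03616.

\bibitem{Xu} W.~Xu, T.~Wood, W.~Trappe, and Y.~Zhang, ``Channel surfing and spatial retreats: Defenses against wireless denial of service,'' in \emph{Proc. ACM WiSe}, 2004.

\bibitem{Yates} R.~D. Yates, ``Lazy is timely: Status updates by an energy harvesting source,'' in \emph{Proc. IEEE ISIT}, 2015.

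\bibitem{Sun} Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11, 2017.

\bibitem{Kaswan} P.~Kaswan and S.~Ulukus, ``Timeliness: A new design metric and a new attack surface,'' arXiv:2312.17220.

\bibitem{Nguyen} G.~D. Nguyen, S.~Kompella, C.~Kam, J.~E. Wieselthier, and A.~Ephremides, ``Impact of hostile interference on information freshness: A game approach,'' in \emph{Proc. WiOpt}, 2017.

\bibitem{Garnaev} A.~Garnaev, W.~Zhang, J.~Zhong, and R.~D. Yates, ``Maintaining information freshness under jamming,'' in \emph{Proc. IEEE INFOCOM Workshops}, 2019.

\bibitem{Banerjee} S.~Banerjee and S.~Ulukus, ``Age of information in the presence of an adversary,'' arXiv:2202.04050.

\bibitem{Arafa} A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~1, 2020.

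\bibitem{Bacinoglu} B.~T. Bacinoglu, Y.~Sun, E.~Uysal, and V.~Mutlu, ``Optimal status updating with a finite-battery energy harvesting source,'' \emph{J. Commun. Netw.}, vol.~21, no.~3, 2019.

\bibitem{Azar} Y.~Azar, A.~Z. Broder, A.~R. Karlin, and E.~Upfal, ``Balanced allocations,'' \emph{SIAM J. Comput.}, vol.~29, no.~1, 1999.

\bibitem{Bellardo} J.~Bellardo and S.~Savage, ``802.11 denial-of-service attacks: Real vulnerabilities and practical solutions,'' in \emph{Proc. USENIX Security Symp.}, 2003.

\end{thebibliography}

\end{document}
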